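\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\FL}{\mathcal{F}_{0,L}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Greedy Minimization of the Gradient Norm of Smooth Convex Functions:\\ the Exact Dimension-Free Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing the objective over the span of all past gradients is a worst-case optimal strategy for high-dimensional smooth convex minimization. We determine what happens when the search globally minimizes the gradient norm instead. On an $L$-smooth convex function, the gradient norms $r_k$ and the objective gaps $\Delta_k$ satisfy
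\[
r_{k+1}^2\le r_k^2\bigl(1-\exp(\tfrac12-L\Delta_k/r_k^2)\bigr).
\]
Conversely, any positive sequences that satisfy this inequality strictly for $N$ steps, and end with $2L\Delta_N>r_N^2$, are produced by some function in dimension $N+2$. Both statements hold for every search set between the gradient ray and the full span. In particular, every finite, positive, strictly decreasing curve of gradient norms is possible. In dimension at least $N+2$, the exact worst case after $N\ge1$ steps is $0.3871\ldots\times L\norm{x_0-x_*}$, whatever $N$ is. If the search is not allowed to increase the objective, the exact worst case of $r_N^2/(L\Delta_0)$ in such dimensions obeys a scalar recursion and is asymptotic to $1/\ln N$. We also construct a smooth convex function on a Hilbert space, with a minimizer, on which the unrestricted method diverges.
\end{abstract}

\section{Introduction}

First-order methods are the standard tool for large convex problems, and they are commonly compared through their worst-case guarantees. One way to obtain good guarantees is to analyze an idealized method first and make it practical afterwards. Drori and Taylor~\cite{DT20} carried out this plan with the \emph{greedy first-order method} (GFOM), which minimizes the objective over the span of the observed gradients. In high dimension, GFOM has the best possible worst-case objective gap on smooth convex functions and on Lipschitz convex functions. Their subspace-search elimination procedure (SSEP) then converts its analysis into fixed-step methods with the same guarantees.

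The conclusion of~\cite{DT20} proposes to extend this approach to greedy methods built on other optimality criteria, and gives the distance to a solution as an example. The gradient norm looks like an especially good candidate. It can be evaluated without knowing a solution. On quadratics, minimizing it over the span is the conjugate residual method, which no gradient-span method can beat for this criterion. Moreover, on the whole class of $L$-smooth convex functions there are fixed-step methods that achieve $\norm{\nabla f(x_N)}=O(L\norm{x_0-x_*}/N^2)$, and one may hope to recover them from the greedy method.

We show that this extension fails, and we compute by exactly how much. In high dimension, $N$ greedy steps on the gradient norm guarantee no more than the first step does. There is thus no convergence rate for an elimination procedure to inherit. Requiring the objective to be nonincreasing restores convergence, but only at a logarithmic rate. Table~\ref{tab} compares these results with known bounds.

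\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & Worst case of $\norm{\nabla f}^2/\bigl(L(f(x_0)-f_*)\bigr)$ & Source\\
\midrule
OGM-G & $O(1/N^2)$ & \cite{KF21}\\
Gradient descent, step $1/L$ & $O(1/N)$ & \cite{KF21}\\
GFOM, best iterate & at most $2/(2N+1)$ & Remark~\ref{rem:gfom}\\
Greedy gradient norm, monotone & exactly $\omega_N\sim 1/\ln N$ & Corollary~\ref{cor:mono}\\
Greedy gradient norm & exactly $\omega_1=0.4241\ldots$ & Corollary~\ref{cor:exact}\\
\bottomrule
\end{tabular}
\caption{Guarantees after $N\ge1$ steps on $L$-smooth convex functions in dimension $d\ge N+2$.}
\label{tab}
\end{table}

\subsection{Related works}

We do not know of an earlier worst-case analysis of greedy gradient-norm minimization on the class of smooth convex functions. The closest results belong to three lines of work.

\subsubsection{Links with minimal residual methods}
For linear systems, minimizing the residual along a line goes back to Krasnosel'skii and Krein~\cite{KK52}, and minimizing it over a Krylov subspace gives the conjugate residual method and MINRES~\cite{PS75}. The information-based complexity of this setting was determined by Nemirovski~\cite{Nem92}. Goujaud, Taylor and Dieuleveut~\cite{GTD22} treat greedy methods for a family of criteria that includes the objective gap, the distance and the gradient norm, and show that on quadratics all of them have heavy-ball implementations.

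The form of our main theorem is borrowed from Greenbaum, Pt\'ak and Strako\v{s}~\cite{GPS96}, who showed that GMRES can follow any nonincreasing residual curve; see~\cite{VL09} for the restarted method. Those results concern general nonsymmetric matrices. Our operators are gradients of convex functions, and the Lipschitz constant and the distance to a solution stay bounded as $N$ grows. Under the same restrictions, linear operators force the rate $O(1/N^2)$. Nonlinear GMRES (see e.g.~\cite{HRX26}) minimizes a linearized residual and is not covered by our results.

\subsubsection{Links with methods for making gradients small}
The question of how fast gradients can be reduced was popularized by Nesterov~\cite{Nes12}. The method OGM-G of Kim and Fessler~\cite{KF21} attains the optimal order under a bound on the initial gap. Running it after a fast gradient method gives the optimal order under a bound on the initial distance~\cite{NGGD21}. Vernimmen and Glineur~\cite{VG26} recently proved last-iterate lower bounds for nonadaptive span methods that do not know the horizon. Greedy methods are adaptive, so those bounds do not apply to them.

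\subsubsection{Links with worst-case analyses of exact searches}
Performance estimation~\cite{DTe14,THG17} gave tight bounds for exact minimization of the objective along a line~\cite{dKGT17} and over the span~\cite{DT20}. Those searches are convex problems and are described by finitely many orthogonality relations. A search on the gradient norm is nonconvex, and our upper bound uses a continuum of interpolation inequalities along a ray.

On the negative side, Bolte and Pauwels~\cite{BP20} showed that the iterates of gradient descent with exact line search need not converge, although the objective values do. Kuruzov, Dorofeev and Gasnikov~\cite{KDG26} proved that several limited-memory searches on the objective are not accelerated on strongly convex functions. As in~\cite[Lemma~4.4]{KDG26}, we place each iterate on the previous gradient ray, so that one example covers all intermediate search sets. Smoothing a maximum of simple functions is a standard device in lower bounds; see~\cite{GN15}.

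\subsection{Paper organization and main contributions}

Section~\ref{sec:basic} recalls two standard tools. Section~\ref{sec:analysis} defines the greedy gradient-norm method and states the main result, Theorem~\ref{thm:main}. It describes, up to cases of equality, all finite sequences of gradient norms and objective gaps that the method can produce on smooth convex functions in high dimension. The exact worst-case bounds follow as corollaries. Section~\ref{sec:construction} builds the hard instances: first a divergent run in Hilbert space, which shows the mechanism, and then the sharp finite-dimensional examples. Section~\ref{sec:ccl} concludes, and the longer proofs are in the appendices.

\subsection{Notations}

We write $\FL(\R^d)$ for the convex functions on $\R^d$ with an $L$-Lipschitz gradient, where $L>0$ and the norm is Euclidean. A minimizer of $f$ is denoted by $x_*$, and $f_*=f(x_*)$. For iterates $x_0,x_1,\dots$ we set
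\[
g_k=\nabla f(x_k),\qquad r_k=\norm{g_k},\qquad \Delta_k=f(x_k)-f_*.
\]
The canonical unit vectors are $e_0,e_1,\dots$, the coordinates of $y$ are $y^{(j)}=\inner{e_j}{y}$, and $t_+=\max\{t,0\}$.

\section{Basic definitions}\label{sec:basic}

\begin{definition}
A pair $(f,x_0)$ is an \emph{$(L,R)$-input in dimension $d$} if $f\in\FL(\R^d)$ has a minimizer $x_*$ with $\norm{x_0-x_*}\le R$.
\end{definition}

The upper bounds rest on the following classical inequality.

\begin{proposition}[{see \cite[Theorem~4]{THG17}}]
If $f\in\FL(\R^d)$, then for all $x,x'\in\R^d$,
\begin{equation}\label{eq:ic}
f(x)\ge f(x')+\inner{\nabla f(x')}{x-x'}+\frac1{2L}\norm{\nabla f(x)-\nabla f(x')}^2.
\end{equation}
\end{proposition}

The examples are Moreau envelopes.

\begin{proposition}[{see \cite[Chapters~12 and~16]{BC17}}]\label{prop:moreau}
Let $F$ be a continuous convex function on a Hilbert space, and let
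\[
f(X)=\min_Y\bigl\{F(Y)+\tfrac12\norm{X-Y}^2\bigr\}
\]
be its \emph{envelope}. Then $f$ is convex, has a $1$-Lipschitz gradient, and has the same infimum and the same minimizers as $F$. Moreover, $\nabla f(X)=G$ if and only if $G\in\partial F(X-G)$, in which case $f(X)=F(X-G)+\frac12\norm{G}^2$.
\end{proposition}

Our functions $F$ are, locally, maxima of finitely many continuous convex \emph{pieces}. A piece is \emph{active} at a point if it attains the maximum there. The subgradients of $F$ are the convex combinations of subgradients of the active pieces.

\section{Analysis of the greedy gradient-norm method}\label{sec:analysis}

We study the following method. Its search sets may be chosen by any rule.

\begin{framed}
\noindent\textbf{Greedy gradient-norm method (GGNM)}

\smallskip\noindent Input: $f\in\FL(\R^d)$, starting point $x_0$, number of steps $N$.

\smallskip\noindent For $k=1,\dots,N$: choose a set $D_k$ with
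\[
\{x_{k-1}-t g_{k-1}:t\ge0\}\ \subseteq\ D_k\ \subseteq\ x_0+\spn\{g_0,\dots,g_{k-1}\},
\]
and take $x_k\in\argmin\{\norm{\nabla f(x)}:x\in D_k\}$.

\smallskip\noindent Output: $x_N$.
\end{framed}

The largest choice of $D_k$ gives the direct analogue of GFOM. The smallest gives gradient descent with an exact line search on the gradient norm. \emph{Monotone GGNM} is the same method with the constraint $f(x)\le f(x_{k-1})$ added to the $k$th search. A \emph{run} is a sequence $x_0,\dots,x_N$ obeying these rules, so that all its minima are attained. Every run has $r_0\ge r_1\ge\dots\ge r_N$.

\subsection{The possible runs of GGNM}

A gradient step of length $1/L$ may leave the gradient norm unchanged. A search along the whole ray always reduces it, but the guaranteed reduction is exponentially small in $L\Delta_k/r_k^2$.

\begin{lemma}\label{lem:step}
Let $f\in\FL(\R^d)$ have a minimizer $x_*$. Let $x\in\R^d$, $r=\norm{\nabla f(x)}>0$ and $\Delta=f(x)-f_*$. Let $s$ be the infimum of $\norm{\nabla f(x')}$ over the points $x'=x-t\nabla f(x)$ with $t\ge0$ and $f(x')\le f(x)$. Then
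\[
s^2\le r^2\Bigl(1-\exp\Bigl(\frac12-\frac{L\Delta}{r^2}\Bigr)\Bigr)
\qquad\text{and}\qquad
\Bigl(\frac r2+\frac{L\Delta}{r}\Bigr)^2+s^2\le L^2\norm{x-x_*}^2.
\]
\end{lemma}

The proof is in Appendix~\ref{app:step}. The main result says that this one-step estimate accounts for all restrictions on the sequences $(r_k)$ and $(\Delta_k)$, even when the full span is searched.

\begin{theorem}\label{thm:main}
Let $N\ge1$. With the convention $r_{N+1}=0$, consider the conditions
\begin{align}
r_{k+1}^2&\le r_k^2\Bigl(1-\exp\Bigl(\frac12-\frac{L\Delta_k}{r_k^2}\Bigr)\Bigr),\qquad k=0,\dots,N,\label{eq:A}\\
\Bigl(\frac{r_0}2+\frac{L\Delta_0}{r_0}\Bigr)^2+r_1^2&\le L^2R^2.\label{eq:B}
\end{align}
\begin{enumerate}
\item Every run of GGNM or of monotone GGNM on an $(L,R)$-input, with $r_N>0$, satisfies \eqref{eq:A} and \eqref{eq:B}.
\item Let $r_0,\dots,r_N$, $\Delta_0,\dots,\Delta_N$ and $R$ be positive numbers for which all the inequalities \eqref{eq:A} and \eqref{eq:B} are strict. Then there are an $(L,R)$-input $(f,x_0)$ in dimension $N+2$ and points $x_1,\dots,x_N$ with
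\[
\norm{\nabla f(x_k)}=r_k,\qquad f(x_k)-f_*=\Delta_k,\qquad k=0,\dots,N,
\]
such that $x_0,\dots,x_N$ is the unique run of GGNM for every choice of search sets. If $\Delta_0\ge\dots\ge\Delta_N$, it is also the unique run of monotone GGNM.
\end{enumerate}
\end{theorem}

\begin{proof}
For both methods, the search that produces $x_{k+1}$ includes all the points considered in Lemma~\ref{lem:step} at $x=x_k$. Hence $r_{k+1}\le s$, and this also holds for $k=N$ by convention. The first part follows. The function for the second part is defined in Section~\ref{sec:sharp} and analyzed in Appendix~\ref{app:main}.
\end{proof}

The second part extends to every dimension $d\ge N+2$ by letting $f$ ignore the extra coordinates.

\begin{corollary}\label{cor:curve}
Every sequence $r_0>r_1>\dots>r_N>0$ is the sequence of gradient norms of GGNM on some $(L,R)$-input in dimension $N+2$. The radius $R$ and the gap $\Delta_0$ can be chosen as functions of $L$, $r_0$ and $r_1$ alone.
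\end{corollary}

\begin{proof}
The $k$th inequality in \eqref{eq:A} is strict once $\Delta_k$ is large enough. The conditions on $\Delta_0$ and $R$ involve only $L$, $r_0$ and $r_1$.
\end{proof}

\begin{remark}\label{rem:dim}
For the full-span method, the dimension $N+2$ can be lowered by at most one. Suppose that $0\neq g_k\in\spn\{g_0,\dots,g_{k-1}\}$. The gradient ray from $x_k$ then lies in $D_k$, and by Lemma~\ref{lem:step} it contains a point with a smaller gradient, which is impossible. So $r_N>0$ forces $g_0,\dots,g_N$ to be linearly independent.
\end{remark}

\subsection{The exact worst-case performance of GGNM}

Define the constants
\[
\omega_1=\max_{t\ge0}\frac{1-e^{-t}}{t+\frac12}=0.4241\ldots,\qquad
\tau=\max_{t\ge0}\Bigl(\frac{1-e^{-t}}{(1+t)^2+1-e^{-t}}\Bigr)^{1/2}=0.3871\ldots.
\]
The maxima are attained at the positive roots of $e^t=t+\frac32$ and $2e^t=t+3$, respectively.

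\begin{corollary}\label{cor:exact}
For $N\ge1$, every run of GGNM on an $(L,R)$-input satisfies
\[
\norm{\nabla f(x_N)}^2\le\omega_1L\,(f(x_0)-f_*)
\qquad\text{and}\qquad
\norm{\nabla f(x_N)}\le\tau LR.
\]
If $d\ge N+2$, neither constant can be decreased, for any $N$ and any choice of search sets.
\end{corollary}

\begin{proof}
Assume $r_N>0$ and put $t=L\Delta_0/r_0^2-\frac12\ge0$. Then $L\Delta_0=r_0^2(t+\frac12)$, and Theorem~\ref{thm:main} gives
\[
r_N^2\le r_1^2\le r_0^2(1-e^{-t}),\qquad L^2R^2\ge r_0^2(1+t)^2+r_1^2 .
\]
Both bounds follow. For tightness, choose $r_0$ and $\Delta_0$ so that $t$ is the relevant maximizer. Take $r_1>\dots>r_N$ just below $r_0\sqrt{1-e^{-t}}$, take $\Delta_1,\dots,\Delta_N$ large, and take $R$ just above the value required by \eqref{eq:B}. Then apply the second part of Theorem~\ref{thm:main}.
\end{proof}

In these examples the objective values become large. The obvious remedy is to forbid any increase of the objective, and Theorem~\ref{thm:main} gives its exact effect. Let
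\[
\phi(u)=u\bigl(1-e^{1/2-1/u}\bigr)\quad(0<u\le2),\qquad \omega_{k+1}=\phi(\omega_k)\quad(k\ge1).
\]

\begin{corollary}\label{cor:mono}
For $N\ge1$, every run of monotone GGNM on an $(L,R)$-input satisfies
\[
\norm{\nabla f(x_N)}^2\le\omega_NL\,(f(x_0)-f_*),
\qquad\text{where}\qquad
\frac1{\omega_N}=\ln N+\ln\ln N+\frac12+o(1).
\]
If $d\ge N+2$, then for every choice of search sets the constant $\omega_N$ cannot be decreased, and the worst case of $\norm{\nabla f(x_N)}^2$ over $(L,R)$-inputs is $(1+o(1))L^2R^2/(2\ln N)$ as $N\to\infty$.
\end{corollary}

\begin{proof}
Assume $r_N>0$ and put $u_k=r_k^2/(L\Delta_0)\in(0,2]$. Since $\Delta_k\le\Delta_0$, condition \eqref{eq:A} gives $u_{k+1}\le\phi(u_k)$. The substitution $t=1/u-\frac12$ shows that $\max\phi=\omega_1$, so $u_1\le\omega_1<\frac12$. On $(0,\frac12]$ we have
\[
\phi'(u)=1-(1+1/u)e^{1/2-1/u}\ge1-3e^{-3/2}>0.
\]
By induction, $u_N\le\omega_N$. For tightness, apply Theorem~\ref{thm:main} with all $\Delta_k$ equal, with $u_0$ maximizing $\phi$, and with each $u_{k+1}$ just below $\phi(u_k)$.

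The numbers $a_k=1/\omega_k$ satisfy $a_{k+1}=a_k/(1-e^{1/2-a_k})$. They increase and cannot have a finite limit. Hence $a_{k+1}-a_k=(1+o(1))a_ke^{1/2-a_k}\to0$. By the mean value theorem,
\[
\frac{e^{a_{k+1}}}{a_{k+1}}-\frac{e^{a_k}}{a_k}\longrightarrow e^{1/2}.
\]
Thus $a_N-\ln a_N=\ln N+\frac12+o(1)$, which gives the expansion.

Finally, $\Delta_0\le LR^2/2$ gives $r_N^2\le\omega_NL^2R^2/2$. For the reverse estimate, fix $j$ and start the equal-gap example from the largest $u_0\le2$ with $\phi(u_0)=\omega_j$. By \eqref{eq:B}, the ratio $r_N^2/(LR)^2$ can be brought arbitrarily close to
\[
\frac{\omega_{N+j-1}}{u_0/4+1+1/u_0+\omega_j}.
\]
For fixed $j$ the numerator is asymptotic to $1/\ln N$. As $j\to\infty$ we have $u_0\to2$, and the denominator tends to $2$.
\end{proof}

\begin{remark}\label{rem:gfom}
GFOM never evaluates the gradient norm, yet it guarantees small gradients much sooner. Its iterates satisfy $\inner{g_{k+1}}{g_k}=\inner{g_{k+1}}{x_{k+1}-x_k}=0$, so \eqref{eq:ic} gives $2L(\Delta_k-\Delta_{k+1})\ge r_k^2+r_{k+1}^2$ and $2L\Delta_N\ge r_N^2$. Summing yields $\min_{k\le N}r_k^2\le2L\Delta_0/(2N+1)$. To reach $r_k^2\le\epsilon L\Delta_0$, GFOM thus needs at most $\lceil1/\epsilon\rceil$ steps. In the dimension-free worst case, monotone GGNM needs $(1+o(1))\,\epsilon\,e^{1/\epsilon-1/2}$ steps as $\epsilon\to0$.
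\end{remark}

\section{The construction of hard instances}\label{sec:construction}

Dividing $f$ by $L$, we may assume $L=1$. Our functions have a vector variable $y$ and one more scalar variable $z$, and we identify $y$ with $(y,0)$. The gradients at the prescribed iterates have no $z$-component, so the method never leaves the hyperplane $z=0$. Elsewhere on that hyperplane, a large $z$-component can hide good points from the search.

Fix $\sigma\in(0,\frac14]$ and $c=\sqrt{1-\sigma^2}$, and define
\[
d_0=e_0,\qquad d_k=ce_k-\sigma e_{k-1}\quad(k\ge1),\qquad
V_k=\spn\{e_0,\dots,e_{k-1}\}=\spn\{d_0,\dots,d_{k-1}\}.
\]
The $d_k$ are unit vectors, and
\begin{equation}\label{eq:gram}
-\sigma\le\inner{d_k}{d_{k-1}}\le-\sigma c,\qquad \inner{d_j}{d_k}=0\quad\text{if }|j-k|\ge2.
\end{equation}
Given points $x_k\in V_k$ and positive numbers $r_k,h_k,\varepsilon_k,M$, put
\begin{gather*}
g_k=r_kd_k,\qquad p_k=x_k-g_k,\qquad \ell_k(y)=h_k+\inner{g_k}{y-p_k},\\
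I_k=\{p_k+td_k:|t|\le M/\varepsilon_k\},\qquad U_k=\{y:\dist(y,I_k)\le M/\varepsilon_k\}.
\end{gather*}
Every point of $U_k$ is within $2M/\varepsilon_k$ of $p_k$. The $k$th \emph{wall} is the convex function
\[
W_k(y,z)=\ell_k(y)+M\bigl(z+\varepsilon_k\dist(y,I_k)\bigr)_+ .
\]
We have $W_k(p_k,0)=h_k$ and $(g_k,0)\in\partial W_k(p_k,0)$. Every subgradient of $W_k$ at $(y,z)$ has the form
\begin{equation}\label{eq:wallsub}
(g_k+\varepsilon_kb\,\xi,\ b),\qquad 0\le b\le M,\qquad \xi\in\partial\dist(\cdot,I_k)(y),\qquad\norm{\xi}\le1 .
\end{equation}
We call $W_k$ \emph{steep} at $(y,z)$ if $z+\varepsilon_k\dist(y,I_k)>0$. In that case $b=M$ in \eqref{eq:wallsub}.

The next lemma will show that $x_m$ is the only minimizer of the gradient norm on $V_m$.

\begin{lemma}\label{lem:wall}
Let $m\ge1$, and assume $r_m\le M$ and $M/\varepsilon_m>4r_m$. Let $x\in V_m$, let $\norm{(G,b)}\le r_m$, and put $y=x-G$. Suppose that $W_m$ is not steep at $(y,-b)$. Then every $\xi\in\partial\dist(\cdot,I_m)(y)$ is orthogonal to $d_m$. If moreover $\inner{G}{d_m}\ge r_m$, then $x=x_m$.
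\end{lemma}

\begin{proof}
We have $\varepsilon_m\dist(y,I_m)\le b\le M$, so $\norm{y-p_m}\le2M/\varepsilon_m$. Since $x,x_m\in V_m$, also $|y^{(m)}-p_m^{(m)}|\le2r_m$. Therefore
\[
|\inner{d_m}{y-p_m}|\le2r_m+2\sigma M/\varepsilon_m<M/\varepsilon_m .
\]
Near $y$, the distance to $I_m$ thus equals the distance to the line $p_m+\R d_m$, which is constant in the direction $d_m$. This proves the first claim.

If $\inner{G}{d_m}\ge r_m$, then $G=g_m$ and $b=0$, so $y\in I_m$. Now $x-x_m=y-p_m$ is a multiple of $d_m$ that lies in $V_m$, and hence it is zero.
\end{proof}

\subsection{Example: divergence in Hilbert space}

\begin{theorem}\label{thm:hilbert}
There is a convex function $f$ on $\ell^2\times\R$, with a $1$-Lipschitz gradient and a minimizer, on which GGNM started at $0$ has a unique infinite run. This run is the same for every choice of search sets, and it satisfies
\[
\norm{\nabla f(x_k)}^2=1+4^{-k}\quad(k\ge0),\qquad f(x_k)\to\infty .
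\]
\end{theorem}

\begin{proof}
For a large constant $T$, take
\[
\sigma=\tfrac14,\quad M=2,\quad r_k=\sqrt{1+4^{-k}},\quad\varepsilon_k=\frac{2^{-k}}{100},\quad h_k=\frac{2^kT}{20},\quad x_k=-T\sum_{i<k}2^id_i,
\]
and let $f$ be the envelope of
\[
F(y,z)=\max\Bigl\{2(z+2)_+,\ \sup_{k\ge0}W_k(y,z)\Bigr\}.
\]
We have $\norm{x_k-x_j}\le2^{\max\{j,k\}}T$. By \eqref{eq:gram}, $\inner{g_j}{x_k-x_j}$ is at most $0$ for $j<k$ and at most $-2^jT/9$ for $j>k$. For $y\in U_k$ we have $\norm{y-x_k}\le 2^kO(1)$, where $O(1)$ denotes absolute constants. So for $y\in U_k$ and $z\le0$,
\begin{align*}
W_k(y,z)&\ge2^k\bigl(\tfrac T{20}-O(1)\bigr),\\
W_j(y,z)&\le2^k\bigl(\tfrac T{40}+\tfrac T{50}+O(1)\bigr)&&(j<k),\\
W_j(y,z)&\le2^j\bigl(\tfrac T{20}-\tfrac T9+\tfrac T{50}+O(1)\bigr)&&(j>k).
\end{align*}
For large $T$, it follows that $W_k$ is the only active piece on $U_k\times(-\infty,0]$. The computation behind the last line also shows that $W_j\to-\infty$ uniformly on bounded sets, so $F$ is locally a finite maximum. Proposition~\ref{prop:moreau} now gives $\nabla f(x_k)=(g_k,0)$ and $f(x_k)=h_k+r_k^2/2\to\infty$.

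To find a minimizer, let $y_*=p_0-(h_0/r_0)e_0$. Then $\ell_0(y_*)=0$, and for $j\ge1$ and large $T$,
\[
\ell_j(y_*)\le2^jT\bigl(\tfrac1{20}-\tfrac19\bigr)+\tfrac T{20}+4<0.
\]
The numbers $\varepsilon_j\dist(y_*,I_j)$ are bounded. So $F(y_*,z)=0=\min F$ when $z$ is sufficiently negative.

Now let $m\ge1$ and $x\in V_m$, and suppose that $(G,b)=\nabla f(x)$ has norm at most $r_m$. Put $y=x-G$, so that $(G,b)\in\partial F(y,-b)$. Since $F$ is nondecreasing in $z$, we have $0\le b<2$. If all the active walls were steep at $(y,-b)$, then every active piece would have $z$-derivative $2$, and $b$ would equal $2$. So some active wall $W_k$ is not steep. Then $y\in U_k$, no other piece is active, and $G=g_k+\varepsilon_kb\xi$ as in \eqref{eq:wallsub}.

If $k>m$, then $|y^{(k-1)}|=|G^{(k-1)}|\le2$. But $y\in U_k$ gives $y^{(k-1)}\le-2^k(cT/2-O(1))$, which is a contradiction for large $T$. If $k<m$, then
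\[
r_k\le\norm G+\varepsilon_kb\le\sqrt{1+\varepsilon_k^2}\;r_{k+1},
\]
which contradicts $r_k^2-r_{k+1}^2=\frac34\cdot4^{-k}>\varepsilon_k^2r_{k+1}^2$. Hence $k=m$. Lemma~\ref{lem:wall} gives first $\inner G{d_m}=r_m$ and then $x=x_m$.

Thus $x_m$ is the unique minimizer of the gradient norm on $V_m=x_0+\spn\{g_0,\dots,g_{m-1}\}$. It also lies on the gradient ray from $x_{m-1}$. The theorem follows by induction on $m$.
\end{proof}

\subsection{Example: prescribed gradient norms and objective gaps}\label{sec:sharp}

In the previous example we were free to place each iterate high above the minimum. To prescribe the gaps sharply, we let each wall meet a \emph{floor} that is just steep enough to keep the gradient large at the junction. For $\rho\in(0,1)$, the floor is built from the function $H_\rho(t)=\int_{-\infty}^t\lambda_\rho$, where
\[
\lambda_\rho(t)=
\begin{cases}
0,&t\le-1,\\[1mm]
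\dfrac{-t}{1-\rho\sqrt{1-t^2}},&-1<t\le-\sqrt{1-\rho^2},\\[3mm]
(1-\rho^2)^{-1/2},&t>-\sqrt{1-\rho^2}.
\end{cases}
\]

\begin{lemma}\label{lem:H}
Let $\rho\in(0,1)$.
\begin{enumerate}
\item $H_\rho$ is convex and nondecreasing, and it vanishes on $(-\infty,-1]$. On $(-1,\infty)$ it is differentiable with derivative at least $1$.
\item $H_\rho(0)=-\rho^{-2}\ln(1-\rho^2)$.
\item If $\theta\in[0,1]$, $\beta\ge0$, $t\ge-\beta$, $\lambda\in\partial H_\rho(t)$ and $\theta\lambda\le\beta$, then $(1-\theta)^2\ge\rho^2(1-\beta^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\chi(u)=\sqrt{1-u^2}/(1-\rho u)$ increases on $[0,\rho]$, from $1$ to $(1-\rho^2)^{-1/2}$, and decreases on $[\rho,1]$. The middle branch of $\lambda_\rho$ is $\chi(\sqrt{1-t^2})$. This proves the first claim, and it shows that $\lambda_\rho(-\beta)\ge\chi(\sqrt{1-\beta^2})$ for all $\beta\in[0,1)$. The substitution $u=\sqrt{1-t^2}$ gives
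\[
H_\rho(0)=\int_0^\rho\frac{u\,du}{1-\rho u}+1=-\frac{\ln(1-\rho^2)}{\rho^2}.
\]
The third claim is trivial for $\beta\ge1$. For $\beta<1$ we have $\lambda\ge\lambda_\rho(-\beta)\ge1$, and so
\[
\theta\le\beta/\lambda_\rho(-\beta)\le1-\rho\sqrt{1-\beta^2}.\qedhere
\]
\end{proof}

Let $r_k$, $\Delta_k$ and $R$ be as in the second part of Theorem~\ref{thm:main}, and put $h_k=\Delta_k-r_k^2/2$. The strict inequalities say that $r_0>\dots>r_N>r_{N+1}=0$ and
\begin{equation}\label{eq:strict}
-r_k^2\ln\bigl(1-r_{k+1}^2/r_k^2\bigr)<h_k\quad(0\le k\le N),\qquad (r_0+h_0/r_0)^2+r_1^2<R^2 .
\end{equation}
We work in $\R^{N+1}\times\R$ and take all $\varepsilon_k$ equal to a single number $\varepsilon$. Set $s_{N+1}=0$ and, for $0\le k\le N$,
\[
s_k=\frac{r_k}{c^2},\qquad\rho_k=\frac{s_{k+1}}{r_k},\qquad\nu_k=\sqrt{s_k^2-s_{k+1}^2},\qquad x_k=-T\sum_{i<k}d_i .
\]
Note that $\sum_{j\ge k}\nu_j^2=s_k^2$. Put $\eta=r_0^2/M+\varepsilon M$.

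We choose first $c$ close to $1$, then $M\ge r_0$ large, and then $\varepsilon$ small. By \eqref{eq:strict}, this can be done so that, for all $0\le k\le N$,
\begin{gather}
\rho_k<1,\qquad s_k(s_k-cr_k)-r_k^2\ln(1-\rho_k^2)<(1-\varepsilon)h_k,\label{eq:p1}\\
(r_0+h_0/r_0)^2+(1+\varepsilon^2)s_1^2<R^2,\label{eq:p2}\\
2\eta\sqrt{N+1}<s_k-r_k,\label{eq:p3}\\
\varepsilon MN<\sigma r_N/2,\qquad M/\varepsilon>\max\{4r_0,\ h_0/r_0\}.\label{eq:p4}
\end{gather}
The step length $T$ is chosen last and is large. The floors are the convex functions
\[
B(y)=\sum_{j=0}^N\nu_j\bigl(y^{(j)}+\nu_j\bigr)_+,\qquad K_k(y)=Q_k(y)+\varepsilon\ell_k(y)\quad(0\le k\le N),
\]
where
\[
Q_k(y)=s_k\bigl(y^{(k)}+s_k\bigr)_++\sum_{j=k+1}^N\nu_j^2H_{\rho_k}\bigl(y^{(j)}/\nu_j\bigr).
\]
The hard instance $f$ is the envelope of
\begin{equation}\label{eq:F}
F(y,z)=\max\bigl\{B(y),\ K_0(y),\dots,K_N(y),\ W_0(y,z),\dots,W_N(y,z)\bigr\}.
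\end{equation}

The floor $B$ keeps the gradient norm on $V_m$ above $r_m$, using the coordinates that the method has not yet discovered. Near $x_k$ it is replaced by the steeper floor $K_k$, whose height there is almost exactly the logarithmic term in \eqref{eq:strict}. The tilt $\varepsilon\ell_k$ switches $K_k$ off near the other iterates. Appendix~\ref{app:main} verifies that $f$ has the properties claimed in Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:ccl}

We have determined, up to cases of equality, which finite sequences of gradient norms and objective gaps a greedy search on the gradient norm can produce on high-dimensional smooth convex functions. The answer is the same for a line search and for a search over the whole span. The resulting worst-case bound does not improve after the first step, and it improves only logarithmically under a descent safeguard. Hence the design principle of~\cite{DT20}, which is to transfer the guarantee of a greedy method to a practical one, cannot be applied with the gradient norm as the greedy criterion to obtain even the rate of gradient descent.

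Our lower bounds rely on global minimization over the search set. They say nothing about searches that stop at the first local minimizer along a ray. Their dimension grows with $N$, which is unavoidable for the full span by Remark~\ref{rem:dim}. We leave open the behavior of the line-search version in a fixed dimension.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Assume $L=1$. Put $e=\nabla f(x)/r$ and write $x-x_*=t_*e+w$ with $w\perp e$. Applying \eqref{eq:ic} to $x$ and $x_*$ in both orders gives
\begin{equation}\label{eq:tstar}
\Delta\ge r^2/2,\qquad t_*\ge r/2+\Delta/r .
\end{equation}
This settles the case $s=0$. Otherwise, fix $a\in(0,s)$, so that $a<r$. It suffices to prove both inequalities with $a$ in place of $s$ and then let $a\uparrow s$.

The function $\varphi(t)=f(x-te)$ is convex, continuously differentiable and bounded below, and $\varphi'(0)=-r$. So for each $v\in(0,r)$ there is $t_v>0$ with $\varphi'(t_v)=-v$, and $\varphi(t_v)\le\varphi(0)$. The gradient $G_v$ of $f$ at $X_v=x-t_ve$ therefore satisfies $\inner{G_v}e=v$ and $\norm{G_v}\ge a$. Consequently,
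\[
\tfrac12\norm{G_v-\nabla f(x)}^2\ \ge\ q(v):=r(r-v)-\tfrac12(r^2-a^2).
\]
Define
\[
\psi(v)=\max_{t\in\R}\{\varphi(0)-\varphi(t)-vt\}=\varphi(0)-\varphi(t_v)-vt_v .
\]
This function is finite and convex on $(0,r)$, hence locally Lipschitz, and $\psi'(v)=-t_v$ almost everywhere. Applying \eqref{eq:ic} to the pairs $(X_v,x)$, $(x,X_v)$ and $(X_v,x_*)$ gives, in this order,
\begin{equation}\label{eq:three}
(r-v)t_v-\psi(v)\ge q(v),\qquad\psi(v)\ge q(v),\qquad\Delta\ge\psi(v)+\tfrac12a^2 .
\end{equation}
The first of these says that, almost everywhere,
\[
\frac{d}{dv}\,\frac{\psi(v)}{r-v}\le-\frac{q(v)}{(r-v)^2}.
\]
Let $\bar v=a^2/r$, so that $r-\bar v=(r^2-a^2)/r$ and $q(\bar v)=(r^2-a^2)/2$. Integrate over $(0,\bar v)$ and use the second inequality of \eqref{eq:three} at $\bar v$:
\[
\frac{\psi(0+)}r\ \ge\ \frac{q(\bar v)}{r-\bar v}+\int_0^{\bar v}\frac{q(v)\,dv}{(r-v)^2}
\ =\ \frac r2+r\ln\frac{r^2}{r^2-a^2}-\frac{a^2}{2r}.
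\]
The third inequality of \eqref{eq:three} now yields
\[
\Delta\ge\frac{r^2}2+r^2\ln\frac{r^2}{r^2-a^2},
\]
which is equivalent to the first claim.

For the second claim, add the two inequalities \eqref{eq:ic} between $X_v$ and $x_*$:
\[
\norm{G_v}^2\le\inner{G_v}{X_v-x_*}=v(t_*-t_v)+\inner{G_v}w\le vt_*+\norm{G_v}\norm w .
\]
Hence $a\le vt_*/a+\norm w$, and letting $v\downarrow0$ gives $\norm w\ge a$. Since $\norm{x-x_*}^2=t_*^2+\norm w^2$, the claim follows from \eqref{eq:tstar}.\qed

\section{Proof of the second part of Theorem~\ref{thm:main}}\label{app:main}

We use the notation of Section~\ref{sec:sharp}. We first show that the pieces attached to different iterates do not interfere.

\begin{lemma}\label{lem:sep}
The following statements hold when $T$ is large enough.
\begin{enumerate}
\item[(a)] If $y\in U_k$ and $z\le0$, then $W_j(y,z)<0$ and $K_j(y)<0$ for all $j\ne k$.
\item[(b)] If $y\in U_k$, then $K_k(y)\ge B(y)+\varepsilon\ell_k(y)$.
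\item[(c)] If $|y^{(j)}|\le r_0$ for all $j\ge m$, then $K_k(y)<0$ and $y\notin U_k$ for all $k>m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Here $O(1)$ denotes bounds that depend neither on $T$ nor on the point considered. By \eqref{eq:gram} and the definition of $x_k$,
\begin{equation}\label{eq:far}
\inner{g_j}{x_k-x_j}\le-\sigma r_NT/2\quad(j\ne k),\qquad\norm{x_k-x_j}\le NT .
\end{equation}
Moreover, $x_k^{(i)}\le-(c-\sigma)T\le-T/2$ for $i<k$, and $x_k^{(i)}=0$ for $i\ge k$.

Let $y\in U_k$, so that $\norm{y-x_k}=O(1)$. All coordinates of $y$ are bounded above by $O(1)$. As $Q_j$ is nondecreasing in each coordinate, $Q_j(y)\le O(1)$. For $j\ne k$ and $z\le0$, \eqref{eq:far} then gives
\[
K_j(y)\le-\varepsilon\sigma r_NT/2+O(1),\qquad W_j(y,z)\le-(\sigma r_N/2-\varepsilon MN)T+O(1).
\]
Together with \eqref{eq:p4}, this proves (a).

For large $T$, the terms of $B$ with index below $k$ vanish on $U_k$. The remaining terms are bounded by the corresponding terms of $Q_k$, because $\nu_k\le s_k$ and $(t+1)_+\le H_\rho(t)$. This proves (b).

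In (c), $K_k$ depends only on the coordinates of index at least $k-1\ge m$, and these are bounded. Since $x_0=0$, \eqref{eq:far} gives $-\inner{g_k}{x_k}\le-\sigma r_NT/2$. Hence $K_k(y)\le-\varepsilon\sigma r_NT/2+O(1)$. Finally, every point of $U_k$ has its coordinate of index $k-1$ below $-T/2+O(1)$, so $y\notin U_k$.
\end{proof}

Fix such a $T$, and let $f$ be the envelope of \eqref{eq:F}.

\paragraph{The minimizer.}
Let
\[
y_*=-(r_0+h_0/r_0)e_0-\sum_{j=1}^N\nu_je_j,\qquad z_*=-\varepsilon s_1 .
\]
By \eqref{eq:p1}, $r_0(s_0-r_0)<h_0$, so $y_*^{(0)}\le-s_0$. Thus $B$, $Q_0$ and $\ell_0$ vanish at $y_*$. By \eqref{eq:p4}, $\dist(y_*,I_0)=s_1<r_0$. Hence $W_0(y_*,z_*)=0$ and $y_*\in U_0$. By Lemma~\ref{lem:sep}(a), $F(y_*,z_*)=0$.

Since $F\ge B\ge0$, the point $(y_*,z_*)$ minimizes $F$ and $f$, and $f_*=0$. By \eqref{eq:p2}, this point is within $R$ of $x_0=0$.

\paragraph{The values and gradients at $x_k$.}
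We have $p_k^{(k)}\le-cr_k$, and $p_k^{(j)}=0$ for $j>k$. By Lemma~\ref{lem:H} and \eqref{eq:p1},
\[
K_k(p_k)\le s_k(s_k-cr_k)-r_k^2\ln(1-\rho_k^2)+\varepsilon h_k<h_k=W_k(p_k,0).
\]
By Lemma~\ref{lem:sep}(a) and (b), $W_k$ is the only active piece at $(p_k,0)$. Proposition~\ref{prop:moreau} gives
\[
\nabla f(x_k)=(g_k,0),\qquad f(x_k)=h_k+r_k^2/2=\Delta_k .
\]

\paragraph{The searches.}
Let $1\le m\le N$ and $x\in V_m$, and suppose that $(G,b)=\nabla f(x)$ has norm at most $r_m$. We show that $x=x_m$.

Put $y=x-G$. Then $(G,b)\in\partial F(y,-b)$ and $0\le b\le r_m\le M$, and
\begin{equation}\label{eq:future}
y^{(j)}=-G^{(j)}\qquad(j\ge m).
\end{equation}
In particular, Lemma~\ref{lem:sep}(c) applies to $y$. If $B(y)=0$, then $G^{(j)}\ge\nu_j$ for all $j\ge m$, so $\norm G\ge s_m>r_m$, which is a contradiction. Hence
\begin{equation}\label{eq:pos}
F(y,-b)\ge B(y)>0 .
\end{equation}

We will twice use the following consequence of \eqref{eq:p3} and the triangle inequality.
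\begin{itemize}
\item[$(*)$] There is no orthonormal family $(v_i)$ in $\R^{N+1}$ with numbers $Z_i\ge0$ such that $\sum_iZ_i^2\ge s_m^2$ and $\inner G{v_i}\ge Z_i-2\eta$ for all $i$.
\end{itemize}
Indeed, such a family would give $\norm G\ge s_m-2\eta\sqrt{N+1}>r_m$.

Write $(G,b)$ as a convex combination of subgradients of the pieces active at $(y,-b)$, and let $\theta$ be the total weight of the floors $B,K_0,\dots,K_N$.

\medskip\noindent\emph{Case 1: every active wall is steep.} This includes the case where no wall is active. Here $b=(1-\theta)M$, so $1-\theta\le r_0/M$. The walls and the tilts $\varepsilon\ell_k$ together contribute to $G$ a vector of norm at most $(1-\theta)r_0+\varepsilon M\le\eta$. By \eqref{eq:pos} and Lemma~\ref{lem:sep}(c), the active floors are among $B,K_0,\dots,K_m$.

Fix $j\ge m$. If $y^{(j)}\le-\nu_j$, then $G^{(j)}\ge\nu_j$ by \eqref{eq:future}. Otherwise each of $B,Q_0,\dots,Q_m$ has $j$th partial derivative at least $\nu_j$ at $y$. Since $\nu_j\le s_1<r_0$, this gives
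\[
G^{(j)}\ge\theta\nu_j-\eta\ge\nu_j-r_0^2/M-\eta\ge\nu_j-2\eta .
\]
The family $e_m,\dots,e_N$ with the numbers $\nu_m,\dots,\nu_N$ contradicts $(*)$. So this case does not occur.

\medskip\noindent\emph{Case 2: some active wall $W_k$ is not steep.} Then $y\in U_k$, and $k\le m$ by Lemma~\ref{lem:sep}(c). Moreover, $\ell_k(y)=W_k(y,-b)>0$ by \eqref{eq:pos}. By Lemma~\ref{lem:sep}(a) and (b), no piece other than $W_k$ and $K_k$ is active. Hence
\begin{equation}\label{eq:G}
G=(1-\theta)g_k+\theta\kappa+E,\qquad E=\theta\varepsilon g_k+\varepsilon b\,\xi,
\end{equation}
where $\kappa\in\partial Q_k(y)$ and $\xi\in\partial\dist(\cdot,I_k)(y)$. As $b\le(1-\theta)M$, we have $\norm E\le\varepsilon M\le\eta$. The coordinates of $\kappa$ are nonnegative, and those of index below $k$ vanish.

Suppose first that $k<m$. By \eqref{eq:G},
\[
\inner G{d_k}\ge(1-\theta)r_k-\eta .
\]
For $j\ge m$ we have $G^{(j)}=\theta\nu_j\lambda_j+E^{(j)}$ with $\lambda_j\in\partial H_{\rho_k}(y^{(j)}/\nu_j)$. Put $\beta_j=(G^{(j)}+\eta)/\nu_j$. Then $\beta_j\ge\theta\lambda_j\ge0$, and $y^{(j)}/\nu_j\ge-\beta_j$ by \eqref{eq:future}. Let $\beta=\min\{1,\beta_m,\dots,\beta_N\}$, so that $G^{(j)}\ge\beta\nu_j-\eta$ for all $j\ge m$. The third part of Lemma~\ref{lem:H} gives
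\[
(1-\theta)^2r_k^2\ \ge\ (1-\beta^2)s_{k+1}^2\ \ge\ (1-\beta^2)s_m^2 .
\]
The orthonormal family $d_k,e_m,\dots,e_N$ with the numbers $(1-\theta)r_k,\beta\nu_m,\dots,\beta\nu_N$ now contradicts $(*)$.

Therefore $k=m$. By \eqref{eq:future}, $y^{(m)}\ge-r_m>-s_m$. So $\kappa^{(m)}=s_m$, and $\inner\kappa{d_m}=cs_m\ge r_m$. Lemma~\ref{lem:wall} applies by \eqref{eq:p4} and shows that $\xi\perp d_m$. It follows from \eqref{eq:G} that $\inner G{d_m}\ge r_m$, and the same lemma gives $x=x_m$.

\paragraph{End of the proof.}
For each $m$, the point $x_m$ is the unique minimizer of the gradient norm on $V_m=x_0+\spn\{g_0,\dots,g_{m-1}\}$. It belongs to every admissible search set, because $x_m=x_{m-1}-(T/r_{m-1})g_{m-1}$. By induction, $x_0,\dots,x_N$ is the unique run of GGNM. If the gaps are nonincreasing, each $x_m$ also satisfies the constraint $f(x_m)\le f(x_{m-1})$, so the same holds for monotone GGNM.\qed

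\end{document}
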